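\documentclass{amsart}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb, amsthm}
\title[Observation of membranes and plates at finitely many instants]{Observation of membranes and plates at finitely many instants: the optimal loss for almost every oval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ai}{Ai}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
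\theoremstyle{remark}
\newtheorem*{rk}{Remark}
\newtheorem*{rks}{Remarks}

\begin{document}
\begin{abstract}
We study the recovery of the initial data of a vibrating membrane, or of a plate with boundary conditions $y=\Delta y=0$, from its positions at $n\ge2$ instants. The domain is an oval, that is, a smooth convex plane domain with positive curvature. For almost every oval, in the sense of random Fourier coefficients of the support function, we find the infimum over all choices of instants of the number of derivatives lost. For the plate it is $2/(n-1)$. For the membrane it is $2$ if $n=2$ and $1/(n-2)$ if $n\ge3$. The main point is that no choice of instants does better. This is deduced from a theorem on the Dirichlet spectrum, which also shows that the eigenvalues of almost every oval satisfy $\lambda_{k+1}-\lambda_k=O(\lambda_k^{\eps})$ for every $\eps>0$.
\end{abstract}
\maketitle

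\section{Introduction}
Let $\Omega$ be a bounded plane domain, $p\in\{1,2\}$ and $q\ge0$. We consider the system
\begin{equation}\label{system}
\begin{cases}
y''+(-\Delta)^py+qy=0 & \text{in }\R\times\Omega,\\
y=\Delta^{p-1}y=0 & \text{on }\R\times\partial\Omega,\\
y(0)=y_0,\quad y'(0)=y_1 & \text{in }\Omega.
\end{cases}
\end{equation}
It describes a membrane if $p=1$ and a hinged plate if $p=2$, the number $q$ being a load. We want to recover $(y_0,y_1)$ from the positions at $n\ge2$ instants, with an estimate
\begin{equation}\label{obs}
\|y_0\|_{-\sigma}+\|y_1\|_{-\sigma-p}\le c\,\big(\|y(t_1)\|_0+\dots+\|y(t_n)\|_0\big).
\end{equation}
The subscripts are Sobolev exponents, so that $\sigma\ge0$ is the number of derivatives lost in the reconstruction.

\begin{deff}
We say that $(t_1,\dots,t_n)$ is \emph{strategic with loss $\sigma$} if \eqref{obs} holds with $c$ independent of the data. The \emph{optimal loss} is the infimum of the numbers $\sigma$ for which a strategic $n$-tuple exists.
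\end{deff}

It has been known since the work of D.~G.~Bourgin and R.~Duffin \cite{BD} that prescribing a wave at two instants leads to small denominators. Their metric theory was developed in particular by B.~I.~Ptashnik \cite{Pt}. The observation of a loaded string at two instants was studied by A.~Szij\'art\'o and J.~Heged\H us \cite{SH}. Smooth waves on Euclidean spaces, noncompact symmetric spaces and spheres are treated by F.~Gonzalez, J.~Wang, T.~Kakehi and J.~Christensen \cite{GWKC}.

Our starting point is a paper of A.~Vest \cite{Vest}. He proved that the optimal loss for the classical string and two instants is $1$, and that a loss $1/(n-1)$ can be achieved with $n$ instants. For beams and rectangular plates he found strategic pairs, but gave no lower bound for the loss.

Lower bounds are the difficult part of the problem, because they concern \emph{every} choice of instants. For the string they follow from Dirichlet's theorem, the frequencies being the integers. For the beam, the expected statement is already the well-known conjecture that\footnote{Without a subscript, $\|x\|$ stands for $\dist(x,\Z)$.} $\|k^2\tau\|<k^{-1+\eps}$ has infinitely many solutions for every $\tau$ (see A.~Zaharescu \cite{Za} for the exponent $2/3$). Moreover, special instants may beat what the metric theory provides. On a square membrane, the Borel--Cantelli lemma gives any loss larger than $2$, while a well-chosen pair has loss $1$.

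We show that for almost every \emph{oval} (a bounded convex plane domain whose boundary is smooth and has positive curvature) no instants beat the metric exponent. The idea is that the modes travelling along the boundary at different depths can be tuned one layer after another by deforming the boundary. A single layer is enough to defeat given instants, except for a set of shapes whose probability is a small negative power of the frequency. With many layers this power becomes as large as we wish, and all instants can then be treated at once.

\bigskip
The paper is arranged as follows. Section~\ref{setting} fixes the norms and the meaning of ``almost every oval'', which refers to random Fourier coefficients of the support function.

Section~\ref{observability} contains the main result (Theorem~\ref{main}):
\begin{quote}\emph{For almost every oval, all $q\ge0$ and all $n\ge2$, the optimal loss of the plate is $2/(n-1)$. That of the membrane is $2$ if $n=2$, and $1/(n-2)$ if $n\ge3$.}\end{quote}
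It is derived from the following property of the square roots $\om_k$ of the Dirichlet eigenvalues (Theorem~\ref{hitting}):
\begin{quote}\emph{For each dyadic $\La$, prescribe polynomially many subsets of $[\La,2\La]$ of measure at least $\La^{-1+\eps}$. For almost every oval and all large $\La$, each of them contains some $\om_k$, up to an error $\La^{-K}$ with $K$ arbitrary.}\end{quote}
The mean spacing of the $\om_k$ is of order $\La^{-1}$, so a Poisson process of the same density would not give a better exponent. In particular (Corollary~\ref{gaps}):
\begin{quote}\emph{For almost every oval, $\lambda_{k+1}-\lambda_k=O(\lambda_k^\eps)$ for every $\eps>0$.}\end{quote}

Theorem~\ref{hitting} is proved in sections~\ref{gallery} to~\ref{proofhitting}. Section~\ref{gallery} constructs whispering gallery modes. Such constructions are classical (see J.~B.~Keller and S.~I.~Rubinow \cite{KR}, V.~F.~Lazutkin \cite{La73}), and we use the ansatz of D.~Ludwig \cite{Lu}. We include a proof because we need to know how every coefficient depends on the domain. Section~\ref{variation} describes the joint distribution of these coefficients, and section~\ref{proofhitting} contains the probabilistic argument. Two earlier ideas are close to it. Second moments over a family of spectra were used for flat tori and rectangles by P.~Sarnak \cite{Sa} and by V.~Blomer, J.~Bourgain, M.~Radziwi\l\l\ and Z.~Rudnick \cite{BBRR}. Lattice points near a random curve were studied by Ya.~G.~Sinai \cite{Si} and P.~Major \cite{Ma}.

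In section~\ref{more} we show that, for the membrane and $n\ge4$, the optimal loss is $1/(n-2)$ for \emph{every} oval.

\section{Problem setting and notations}\label{setting}
Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the Dirichlet Laplacian $-\Delta$ on $\Omega$, and let $(\phi_k)$ be a corresponding orthonormal basis. We put
\[
\om_k:=\sqrt{\lambda_k},\qquad \Sigma:=\{\om_1,\om_2,\dots\},\qquad \mu(\om):=\sqrt{\om^{2p}+q},\qquad \mu_k:=\mu(\om_k).
\]
By Weyl's law,\footnote{We write $A\ll B$ or $A=O(B)$ if $|A|\le CB$ for a constant $C$, and $A\asymp B$ if $A\ll B\ll A$. The Lebesgue measure of a set $A$ is $|A|$. The letter $\La$ always denotes one of the numbers $2,4,8,\dots$} $\om_k\asymp\sqrt k$. For real $r$, let $D^r$ be the Hilbert space of series $\sum c_k\phi_k$ with squared norm $\|\sum c_k\phi_k\|_r^2:=\sum\om_k^{2r}|c_k|^2<\infty$. For $(y_0,y_1)\in D^0\times D^{-p}$, the solution of \eqref{system} is
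\[
y(t)=\sum_{k\ge1}\big(a_ke^{i\mu_kt}+b_ke^{-i\mu_kt}\big)\phi_k,
\]
and
\begin{equation}\label{energy}
\|y_0\|_{-\sigma}^2+\|y_1\|_{-\sigma-p}^2\asymp\sum_{k\ge1}\om_k^{-2\sigma}\big(|a_k|^2+|b_k|^2\big).
\end{equation}
Inequality \eqref{obs} is required for all such data. Our $\sigma$ is the difference $r-s$ of \cite{Vest}.

We identify an oval with its support function, so that the set of ovals is
\[
\cK:=\{h\in C^\infty(\R/2\pi\Z):\ h+h''>0\}.
\]
The radius of curvature is $h+h''$, and the unit disc is $h=1$. Let $e_0,e_1,\dots$ be the functions $1,\cos\varphi,\sin\varphi,\cos2\varphi,\dots$ A \emph{random oval} is a series
\begin{equation}\label{random}
h=h_0+\sum_{i\ge0}\epsilon_iX_ie_i.
\end{equation}
Here $h_0\in\cK$, the $X_i$ are independent and uniform in $[-1,1]$, and the numbers $\epsilon_i>0$ decrease faster than any power of $i$ and satisfy $\sum\epsilon_i\max|e_i+e_i''|<\min(h_0+h_0'')$.

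\begin{deff}
A property holds for \emph{almost every oval} if it holds almost surely for \eqref{random}, whatever the choice of $h_0$ and $(\epsilon_i)$.
\end{deff}

This notion is stable under countable intersections. It implies that the property holds on a $C^\infty$-dense subset of $\cK$.

\section{Observability of membranes and plates}\label{observability}
To the instants $t_1,\dots,t_n$ we attach the vector $\tau\in\R^{n-1}$ defined by $\tau_j:=(t_{j+1}-t_1)/\pi$. As in \cite{Vest}, the problem reduces to a Diophantine one.

\begin{prop}\label{reduction}
The $n$-tuple $(t_1,\dots,t_n)$ is strategic with loss $\sigma$ if and only if
\begin{equation}\label{dioph}
\inf_{k\ge1}\ \om_k^{\sigma}\max_j\|\mu_k\tau_j\|>0.
\end{equation}
\end{prop}
\begin{proof}
The Hermitian form $(a,b)\mapsto\sum_j|ae^{i\mu_kt_j}+be^{-i\mu_kt_j}|^2$ has trace $2n$. By the Cauchy--Binet formula its determinant is $4\sum_{j<j'}\sin^2\mu_k(t_j-t_{j'})$. Hence its least eigenvalue is $\asymp\max_j\|\mu_k\tau_j\|^2$, and the result follows from \eqref{energy}.
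\end{proof}

We define the critical exponent
\[
\sigma^*:=\min\Big\{\frac2{n-1},\frac p{n-2}\Big\},
\]
the second fraction being $+\infty$ if $n=2$. Thus $\sigma^*=1/(n-2)$ if $p=1$ and $n\ge3$, and $\sigma^*=2/(n-1)$ otherwise.

\begin{thm}\label{main}${}$
\begin{itemize}
\item[(a)] Almost every oval has the following property: for all $p\in\{1,2\}$, $q\ge0$, $n\ge2$ and $\sigma<\sigma^*$, no $n$-tuple is strategic with loss $\sigma$.
\item[(b)] For every oval, all $p,q,n$ and all $\sigma>\sigma^*$, Lebesgue almost every $n$-tuple is strategic with loss $\sigma$.
\item[(c)] If $p=1$ and $n\ge3$, the instants $t_1=0$, $t_{j+1}=2^{(j-1)/(n-1)}$ $(1\le j<n)$ are strategic with loss $\sigma^*$ for every oval and every $q\ge0$.
\end{itemize}
\end{thm}

Parts (b) and (c) follow from standard arguments. Part (a) rests on the next theorem, whose proof is completed in section~\ref{proofhitting}.

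\begin{thm}\label{hitting}
Let $\eps>0$ and $K\ge1$. For each $\La$, let $\mathcal A_\La$ be a family, independent of the oval, of at most $\La^K$ measurable sets $A\subset[\La,2\La]$ with $|A|\ge\La^{-1+\eps}$. Then for almost every oval there is $\La_0$ such that
\[
\dist(A,\Sigma)\le\La^{-K}\qquad\text{for all }\La\ge\La_0\text{ and all }A\in\mathcal A_\La .
\]
\end{thm}

\begin{cor}\label{gaps}
For almost every oval and every $\eps>0$, $\lambda_{k+1}-\lambda_k=O(\lambda_k^\eps)$.
\end{cor}
\begin{proof}
For rational $\eps\in(0,1)$, divide $[\La,2\La]$ into $\lfloor\La^{2-\eps}\rfloor$ equal intervals and apply the theorem with $K=2$. We get $\om_{k+1}-\om_k\ll\om_k^{-1+\eps}$.
\end{proof}

The sets needed for Theorem~\ref{main} are supplied by the following lemma.

\begin{lem}\label{bohr}
Let $0<\sigma<\sigma^*$ and $0<\eps<2-(n-1)\sigma$. For all $\tau\in\R^{n-1}$ and $q\ge0$, the set
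\[
A_\La:=\big\{\om\in[\La,2\La]:\ \max_j\|\mu(\om)\tau_j\|\le\La^{-\sigma}\big\}
\]
has measure at least $\La^{-1+\eps}$ for infinitely many $\La$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{bohr}]
The case $\tau=0$ is trivial. After permuting the coordinates and changing signs, we may assume that $\tau_1=\max|\tau_j|>0$. Suppose that $|A_\La|<\La^{-1+\eps}$ for all $\La\ge\La_0$.

Let $X$ be a large power of $2$. Let $\mathcal M$ be the set of integers $0\le m<\tau_1\mu(X)$ such that $\|m\tau_j/\tau_1\|\le X^{-\sigma}/2$ for $2\le j\le n-1$. The box principle in $(\R/\Z)^{n-2}$ gives
\[
\#\mathcal M\gg X^{p-(n-2)\sigma}.
\]
Apart from $O(1)$ exceptions, each $m\in\mathcal M$ equals $\tau_1\mu(\om)$ with $\om\in[\La,2\La]$ for some $\La_0\le\La<X$. Then $A_\La$ contains
\[
\{\om'\in[\La,2\La]:\ |\tau_1\mu(\om')-m|<\La^{-\sigma}/2\}.
\]
These sets have measure $\gg\La^{1-p-\sigma}$ and are disjoint for distinct $m$. So each $\La$ accounts for $O(\La^{p-2+\sigma+\eps})$ values of $m$, and
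\[
\#\mathcal M\ll(1+X^{p-2+\sigma+\eps})\log X .
\]
This is a contradiction, since $p-(n-2)\sigma>\max\{0,\,p-2+\sigma+\eps\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Fix $p$, $n$, a rational $\sigma\in(0,\sigma^*)$, and $\eps$ as in Lemma~\ref{bohr}. Consider the grid of points $(\tau',q')\in\La^{-6}\Z^n$ with $|\tau_j'|\le\La$ and $0\le q'\le\La$. To each of them we attach the set
\[
\big\{\om\in[\La,2\La]:\ \max_j\big\|\tau_j'\sqrt{\om^{2p}+q'}\big\|\le2\La^{-\sigma}\big\}.
\]
Let $\mathcal A_\La$ consist of those of these sets whose measure is at least $\La^{-1+\eps}$. Theorem~\ref{hitting} applies with $K=9n$. Take an oval satisfying its conclusion.

Let now $(\tau,q)$ be arbitrary and $\La$ large. Replacing $(\tau,q)$ by the nearest grid point changes $\mu(\om)\tau_j$ by $O(\La^{-4})$ on $[\La,2\La]$. Since $\sigma<2$, the set attached to this grid point contains $A_\La$. By Lemma~\ref{bohr} it belongs to $\mathcal A_\La$ for infinitely many $\La$. For all large such $\La$ some $\om_k$ lies within $\La^{-K}$ of it, and then $\max_j\|\mu_k\tau_j\|\ll\om_k^{-\sigma}$. Hence \eqref{dioph} fails for every exponent smaller than $\sigma$. There are countably many triples $(p,n,\sigma)$, so (a) follows.

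(b) and (c). In a fixed cube of $\R^{n-1}$, the condition $\max_j\|\mu_k\tau_j\|<\om_k^{-\sigma}$ defines a set of measure $O(\om_k^{-(n-1)\sigma})$. These measures are summable if $\sigma>2/(n-1)$. Moreover, for almost every $\tau$ none of the numbers $\mu_k\tau_1$ is an integer. So \eqref{dioph} holds almost everywhere by the Borel--Cantelli lemma.

It remains to treat $p=1$ and $n\ge3$. Assume that $\tau_1\ne0$ and
\begin{equation}\label{ratios}
\max_{j\ge2}\|m\tau_j/\tau_1\|\gg|m|^{-\sigma},\qquad m\in\Z\setminus\{0\}.
\end{equation}
Let $m$ be an integer nearest to $\mu_k\tau_1$. If $m=0$, then $\|\mu_k\tau_1\|\ge\mu_1|\tau_1|$. Otherwise $|m|\ll\om_k$ and $\|m\tau_j/\tau_1\|\le\|\mu_k\tau_j\|+|\tau_j/\tau_1|\,\|\mu_k\tau_1\|$. Thus \eqref{ratios} implies \eqref{dioph}.

If $\sigma>1/(n-2)$, then \eqref{ratios} holds for almost every $\tau$, again by Borel--Cantelli. It holds with $\sigma=1/(n-2)$ when $1,\tau_2/\tau_1,\dots,\tau_{n-1}/\tau_1$ is a $\Q$-basis of a real number field \cite[p.~79]{Ca}. This is the case for the instants in (c).
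\end{proof}

\begin{rks}${}$
\begin{itemize}
\item Part (a) does not hold for all convex domains. Take $\Omega=(0,\pi)^2$, $p=1$, $q=0$, $n=2$ and $\tau_1=\sqrt3$. The integer $3\lambda_k$ is never a square, so $\|\sqrt3\,\om_k\|\gg1/\om_k$, and the pair is strategic with loss $1$.
\item The property in (a) also holds on a dense $G_\delta$ subset of $\cK$. Indeed, fix $p$, $n$, a rational $\sigma<\sigma^*$ and an integer $R\ge1$. Consider the ovals for which the infimum in \eqref{dioph} is less than $1/R$ whenever $|\tau_j|\le R$ and $q\le R$. They form an open set, by compactness and continuity of the eigenvalues, and this set is dense by (a).
\item The exponent $-1$ in Theorem~\ref{hitting} cannot be lowered. By Weyl's law, most of the intervals of length about $\La^{-1-\eps}$ which subdivide $[\La,2\La]$ stay at a comparable distance from $\Sigma$.
\item Outside case (c), we do not decide whether the loss $\sigma^*$ itself is attained. Outside the range of section~\ref{more}, we do not prove (a) for any particular oval, such as the disc.
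\end{itemize}
\end{rks}

\section{Frequencies of the whispering gallery modes}\label{gallery}
Let $-z_1>-z_2>\cdots$ be the zeros of the Airy function $\Ai$. We recall (see \cite[Chapter 11]{Ol}) that $z_1>2$ and
\begin{equation}\label{zeros}
z_l^{3/2}=\frac{3\pi}8(4l-1)\big(1+O(l^{-2})\big).
\end{equation}
Moreover $\Ai(z)=O(1)$ and $\Ai'(z)=O(1+|z|^{1/4})$ on $\R$, and both decay exponentially as $z\to+\infty$.

Given an integer $N$ and a real vector $c=(c_{j,k})_{0\le3k\le j\le N}$, we set
\begin{equation}\label{Phi}
\Phi_c(\om,l):=\om\sum_{0\le3k\le j\le N}c_{j,k}\,\eta^jz_l^{-3k},\qquad\text{where }\eta=\eta(\om,l):=z_l\,\om^{-2/3}.
\end{equation}
This expression is linear in $c$. For bounded $c$ and $\eta\le1$,
\begin{equation}\label{monotone}
\om^{-1}\Phi_c=c_{0,0}+O(\eta),\qquad\partial_\om\Phi_c=c_{0,0}+O(\eta).
\end{equation}
Let $s$ be the arc length on $\partial\Omega$, $L$ the perimeter and $\kappa(s)$ the curvature. We denote by $\cR$ the algebra of real polynomials in $\kappa^{\pm1/3},\kappa',\kappa'',\dots$

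\begin{prop}\label{quasi}
There are functions $I_{j,k}:\cK\to\R$, $0\le3k\le j$, with the following properties.
\begin{itemize}
\item[(a)] $I_{j,k}$ is the integral over $\partial\Omega$ of an element of $\cR$ that does not depend on the oval. We have $I_{0,0}>0$, $I_{1,0}<0$, and $I_{j,k}(th)=t^{1-2j/3}I_{j,k}(h)$ for $t>0$.
\item[(b)] For the unit disc, $I_{j,0}(1)\ne0$ for infinitely many $j$.
\item[(c)] Let $0<\beta\le1/2$, $K\ge1$ and $N\ge1+2(K+4)/\beta$. Fix an oval $h$ and put $c=(I_{j,k}(h))_{j\le N}$. If $\om$ is large enough and $\eta(\om,l)\le\om^{-\beta}$, then
\[
\dist(\om,\Sigma)\ll\|\Phi_c(\om,l)\|+\om^{-K},
\]
with a constant independent of $\om$ and $l$.
\end{itemize}
\end{prop}

Near the boundary we use the coordinates $(s,x)$, where $x$ is the distance to $\partial\Omega$, and we let $s$ run over $\R$. The Euclidean metric is $g^2\ud s^2+\ud x^2$ with $g=1-\kappa x$. Put
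\[
\hbar:=\frac1{i\om},\qquad W_0(\rho):=\Ai(-\om^{2/3}\rho),\qquad W_1:=\hbar W_0',
\]
so that $\hbar W_1'=\rho W_0$. We look for approximate eigenfunctions
\begin{equation}\label{ansatz}
u=e^{\theta/\hbar}\big(aW_0(\rho)+bW_1(\rho)\big),
\end{equation}
where $\theta,\rho,a,b$ are functions of $(s,x)$. Writing $\cL_f:=2\nabla f\cdot\nabla+\Delta f$, a direct computation gives
\begin{multline}\label{residual}
\hbar^2e^{-\theta/\hbar}(\Delta+\om^2)u\\=(E_1a+2\rho E_2b+\hbar E_3)W_0+(E_1b+2E_2a+\hbar E_4)W_1,
\end{multline}
where
\begin{align*}
E_1&=|\nabla\theta|^2+\rho|\nabla\rho|^2-1,& E_3&=\cL_\theta a+\rho\,\cL_\rho b+|\nabla\rho|^2b+\hbar\Delta a,\\
E_2&=\nabla\theta\cdot\nabla\rho,& E_4&=\cL_\theta b+\cL_\rho a+\hbar\Delta b.
\end{align*}
We first treat $x,\eta,\hbar$ as formal variables. Let $\gamma:=(2\kappa)^{1/3}$.

\begin{lem}\label{formal}
The system $E_1=E_2=E_3=E_4=0$ has a unique formal solution of the form
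\[
\theta=\int_0^s\vartheta\ud s+\tilde\theta,\qquad (a,b)=\exp\Big(\int_0^s\psi\ud s\Big)(\tilde a,\tilde b),
\]
where $\vartheta\in\cR[[\eta]]$, $\ \tilde\theta,\rho\in\cR[[x,\eta]]$, $\ \psi\in\cR[[\eta,\hbar]]$ and $\tilde a,\tilde b\in\cR[[x,\eta,\hbar]]$, such that
\[
\tilde\theta=0,\quad\rho=\eta,\quad\tilde a=1,\quad\tilde b=0\qquad\text{for }x=0,
\]
and such that $\vartheta=1-\gamma^2\eta/2$, $\tilde\theta=0$ and $\rho=\eta-\gamma x$ up to terms of degree at least $2$. For a given oval, uniqueness also holds among series whose coefficients are smooth functions of $s$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{formal}]
A subscript $j$ denotes the part of degree $j$ in $(x,\eta)$. Thus $\rho_1=\eta-\gamma x$. The operator $Tf:=\gamma^2f-2\gamma\rho_1\partial_xf$ multiplies $\rho_1^m\eta^{j-m}$ by $(2m+1)\gamma^2$. It is therefore invertible on the homogeneous polynomials of degree $j$ over $\cR$, and $T^{-1}\eta^j=\gamma^{-2}\eta^j$. Consequently, for any such polynomial $F$, the problem
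\begin{equation}\label{step}
2e\,\eta^j+Tf=F,\qquad f|_{x=0}=0
\end{equation}
has exactly one solution with $e\in\cR$ and $f$ homogeneous of degree $j$.

The prescribed terms make $E_1$ vanish in degrees $0$ and $1$, and $E_2$ in degree $0$. Let $j\ge2$, and assume that the terms of $\theta$ and $\rho$ of degree less than $j$ are known. Note that $\partial_x\theta$ has no term of degree $0$. The part of degree $j-1$ of $E_2$ is $-\gamma\partial_x\tilde\theta_j$ plus known terms, which determines $\tilde\theta_j$. The part of degree $j$ of $E_1$ is then $2\vartheta_j+T\rho_j$ plus known terms. So \eqref{step} determines $\vartheta_j$ and $\rho_j$.

Next we divide $E_3$ and $E_4$ by the exponential factor. A subscript $(m,j)$ denotes the part of degree $j$ of the coefficient of $\hbar^m$, and we argue by lexicographic induction on $(m,j)$. The term $\tilde a_{m,0}$ is prescribed. For $j\ge1$, the part $(m,j-1)$ of $E_4$ is $-2\gamma\partial_x\tilde a_{m,j}$ plus known terms, which determines $\tilde a_{m,j}$. For $j\ge0$, the part $(m,j)$ of $E_3$ is then $2\psi_{m,j}+T\tilde b_{m,j}$ plus known terms, and \eqref{step} applies again.
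\end{proof}

\begin{proof}[Proof of Proposition \ref{quasi}]
(a) Write
\begin{equation}\label{monodromy}
\int_0^L(\hbar^{-1}\vartheta+\psi)\ud s=\sum_{m,j\ge0}J_{m,j}\,\hbar^{m-1}\eta^j,\qquad I_{j,k}:=\frac{(-1)^k}{2\pi}J_{2k,\,j-3k}.
\end{equation}
The $J_{m,j}$ are real and are integrals of elements of $\cR$. In particular $I_{0,0}=L/2\pi$ and $I_{1,0}=-\frac1{4\pi}\int\gamma^2\ud s$.

The conditions of Lemma~\ref{formal} are preserved if $s,x,\theta,\hbar$ are multiplied by $t$, $\rho$ and $\eta$ by $t^{2/3}$, $b$ by $t^{-1/3}$, and $\kappa$ and $\psi$ by $t^{-1}$. By uniqueness, $J_{m,j}(th)=t^{1-m-2j/3}J_{m,j}(h)$. This proves (a).

\medskip
(b) For $r>v$, both close to $1$, define $P(r,v)>0$ by
\[
\tfrac23P(r,v)^{3/2}=\int_v^r\sqrt{1-v^2/\xi^2}\ud\xi .
\]
The integral is $(r-v)^{3/2}$ times a positive analytic function. So $P$ extends analytically near $(1,1)$, with linear part $2^{1/3}(r-v)$, and $P\,(\partial_rP)^2=1-v^2/r^2$. Define $v(\eta)$ by $P(1,v(\eta))=\eta$.

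On the unit disc, $\theta=v(\eta)s$ and $\rho=P(1-x,v(\eta))$ solve $E_1=E_2=0$ with the normalizations of Lemma~\ref{formal}. Hence $v(\eta)=\sum_jI_{j,0}(1)\eta^j$. For small $\eta>0$ we have
\[
\tfrac23\eta^{3/2}=\sqrt{1-v^2}-v\arccos v.
\]
If $v$ were a polynomial in $\eta$, then $\arccos v$ would be an algebraic function of $v$, which is false.

\medskip
(c) By \eqref{monotone} we can move $\om$ by $O(\|\Phi_c(\om,l)\|)$ so that $\Phi_c(\om,l)$ becomes an integer. It thus suffices to prove that $\dist(\om,\Sigma)\ll\om^{-K}$ when $\Phi_c(\om,l)\in\Z$ and $\eta\le2w^2$, where $w:=\om^{-\beta/2}$.

Truncate $\vartheta,\tilde\theta,\rho,\psi,\tilde a,\tilde b$ at total degree $N$, and substitute $\eta=\eta(\om,l)$ and $\hbar=1/(i\om)$. Formula \eqref{ansatz} then defines $u$ for $0\le x\le2w$. All estimates below are for $0\le s\le L$.

We have $u=0$ for $x=0$, because $W_0(\eta)=\Ai(-z_l)=0$. For $w\le x\le2w$, $\rho$ is negative and $|\rho|\asymp w$, so $u$ and its derivatives are smaller than any power of $1/\om$ there. We multiply $u$ by a smooth function of $x/w$ which equals $1$ on $[0,1]$ and vanishes near $2$, and we keep the name $u$.

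The variables $x,\eta,\hbar$ are $O(w)$, so $E_1,\dots,E_4$ are $O(w^{N-1})$. Since $W_0$ and $W_1$ are bounded in the strip, \eqref{residual} gives
\begin{equation}\label{error}
u=O(1),\qquad\nabla u=O(\om),\qquad(\Delta+\om^2)u=O(\om^2w^{N-1}).
\end{equation}

Next we bound $u$ from below. Let $H^2:=\int_{-\infty}^\eta W_0^2\ud\rho$, so that $H^2\gg\om^{-2/3}$. An integration by parts gives
\[
\int_{-\infty}^\eta|W_1|^2\ud\rho=\int_{-\infty}^\eta\rho\,W_0^2\ud\rho\le\eta H^2 .
\]
We also have $|\partial_x\rho|\asymp1$, $|a|\asymp1$, $b=O(1)$, $\partial_s\theta=1+O(w)$ and $\partial_s\rho=O(w)$. Therefore, for each $s$,
\begin{equation}\label{mass}
\|u\|_{L^2(\mathrm dx)}\asymp H,\qquad\|\partial_su-i\om u\|_{L^2(\mathrm dx)}\ll\om wH.
\end{equation}

By construction $u(s+L,x)=\Gamma u(s,x)$, where $\Gamma$ is the exponential of the truncated sum in \eqref{monodromy}. In this sum the terms with $m$ odd are real and those with $m$ even are imaginary. Since $\om^{-2}=\eta^3z_l^{-3}$, its imaginary part is $2\pi\Phi_c(\om,l)+O(\om\eta^{N+1})$.

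To estimate $|\Gamma|$, consider the flux $F(s):=\operatorname{Im}\int\bar u\,\partial_su\;g^{-1}\ud x$. By \eqref{mass}, $F(0)\gg\om H^2\gg1$. Green's formula and \eqref{error} give
\[
(|\Gamma|^2-1)F(0)=F(L)-F(0)=O(\om^2w^N).
\]
As $\Phi_c(\om,l)$ is an integer, it follows that $\Gamma=e^{\varsigma}$ with $\varsigma=O(\om^2w^N)$.

The function $\tilde u:=e^{-\varsigma s/L}u$ is $L$-periodic in $s$. Extended by zero, it is smooth on $\overline\Omega$ and vanishes on $\partial\Omega$. By \eqref{error} and \eqref{mass},
\[
\|(\Delta+\om^2)\tilde u\|_{0}\ll\om^4w^{N-1}\|\tilde u\|_{0}\le\om^{-K}\|\tilde u\|_{0}.
\]
The spectral theorem yields an eigenvalue within $O(\om^{-K})$ of $\om^2$.
\end{proof}

\begin{rk}
The numbers $I_{j,0}$ correspond to the invariants of S.~Marvizi and R.~Melrose \cite{MM}, whose structure is analyzed by A.~Vig \cite{Vig}. We do not use this correspondence. The terms with $k\ge1$ cannot be neglected, since we must locate frequencies far more precisely than their mean spacing.
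\end{rk}

\section{Variation of the domain}\label{variation}
Fix $N$ and put $I(h):=(I_{j,k}(h))_{j\le N}$. Let $V_N$ be the linear span of $I(\cK)$. Let $I_j(h)$ be the vector obtained from $I(h)$ by replacing with $0$ all coordinates whose first index is not $j$. We do not need to know the linear relations between the $I_{j,k}$. It is enough to know that there are no other relations, in the following sense.

\begin{prop}\label{law}${}$
\begin{itemize}
\item[(a)] $I_j(h)\in V_N$ for all $h\in\cK$ and $j\le N$.
\item[(b)] For any random oval \eqref{random}, the law of $I(h)$ is absolutely continuous with respect to the Lebesgue measure of $V_N$.
\end{itemize}
\end{prop}
\begin{proof}
We have $I(th)-I(h)=\sum_j(t^{1-2j/3}-1)I_j(h)$. The exponents are distinct and nonzero, so the functions $t^{1-2j/3}-1$ are linearly independent. Hence each $I_j(h)$ is a linear combination of such differences. This proves (a), and shows that $V_N$ is spanned by differences of values of $I$.

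Since $\kappa=1/(h+h'')$ and $\mathrm ds=(h+h'')\ud\varphi$, Proposition~\ref{quasi}(a) and integration by parts give
\[
\mathrm dI(h)f=\int_0^{2\pi}G\big(h(\varphi),h'(\varphi),\dots,h^{(m)}(\varphi)\big)f(\varphi)\ud\varphi
\]
for some $m\ge2$. Here $G$ is a vector-valued real analytic function on the half-space of $m$-jets defined by $h+h''>0$. Integrating $\mathrm dI$ along segments of the convex set $\cK$, we see that $V_N$ is contained in the span $V'$ of the values of $G$.

By analyticity, the values of $G$ on any nonempty open set already span $V'$. Fix $\dim V'$ distinct points of the circle. We can choose $h_1$ close to $1$, hence in $\cK$, so that the values of $G$ at the jets of $h_1$ at these points span $V'$. A linear form vanishing on the range of $\mathrm dI(h_1)$ vanishes at these values, hence on $V_N$. Thus $\mathrm dI(h_1)$ maps onto $V_N$. By density, its restriction to $T_P:=\operatorname{span}(e_0,\dots,e_P)$ is onto for some $P=P_0$. This remains true on a neighbourhood $U$ of $h_1$ in $\cK$.

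Choose $P\ge P_0$ so large that, for all values of $(X_i)_{i>P}$, the affine space
\[
Y:=h_0+\sum_{i>P}\epsilon_iX_ie_i+T_P
\]
meets $U$. This is possible because the Fourier series of $h_1-h_0$ converges in $C^\infty$, and the tails of \eqref{random} tend to $0$ in $C^\infty$ uniformly in the $X_i$.

On the convex open subset $Y\cap\cK$ of $Y$, the map $I$ is real analytic, and it is a submersion into $V_N$ at one point. It is therefore a submersion outside a null set. So the inverse image in $Y\cap\cK$ of a null subset of $V_N$ is null, and (b) follows from Fubini's theorem.
\end{proof}

\section{Frequencies in prescribed sets}\label{proofhitting}
We now prove Theorem~\ref{hitting}. We may assume that $\eps\le1/2$. Put
\[
\alpha:=\eps/10,\qquad M:=\lceil(K+3)/\alpha\rceil,\qquad\delta:=\La^{-K-1}.
\]
We shall use $M$ layers of modes. For each layer we need two directions in $V_N$ which act on it while leaving the previous layers almost unchanged.

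\subsection{Choice of the layers}
By Proposition~\ref{quasi}(b), the set $S:=\{j\ge1:I_{j,0}(1)\ne0\}$ is infinite. For $j\in S$ put $b_{j,k}:=I_{j,k}(1)/I_{j,0}(1)$, with $b_{j,k}:=0$ if $3k>j$. To a finitely supported real sequence $f=(f_j)_{j\in S}$ we attach the polynomials
\[
P_k^f(\zeta):=\sum_{j\in S}f_jb_{j,k}\zeta^j,\qquad k\ge0.
\]

\begin{lem}\label{poly}
There are points $\zeta_1,\dots,\zeta_M\in[1,2]$ and finitely supported sequences $f^{i,1},f^{i,2}$ $(1\le i\le M)$ such that:
\begin{itemize}
\item[(a)] the pair $\big(P_0^f(\zeta_i),(P_0^f)'(\zeta_i)\big)$ equals $(1,0)$ for $f=f^{i,1}$ and $(0,1)$ for $f=f^{i,2}$;
\item[(b)] if $f\in\{f^{i,1},f^{i,2}\}$, $k<M$ and $i'<i$, then $P_k^f$ vanishes to order at least $M$ at $\zeta_{i'}$.
\end{itemize}
\end{lem}
\begin{proof}
Suppose that $\zeta_1,\dots,\zeta_{i-1}$ have been chosen. Condition (b) says that $f$ is orthogonal to a certain finite-dimensional space $U$ of sequences indexed by $S$.

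Since $S$ is infinite, a comparison of growth rates shows that the sequences $(\zeta^j)_{j\in S}$ and $(j\zeta^{j-1})_{j\in S}$, $\zeta\in[1,2]$, form a linearly independent family. So, for all but finitely many $\zeta$, the plane spanned by these two sequences meets $U$ only at $0$. Let $\zeta_i$ be such a point. The two linear forms in (a) are then independent on the space of finitely supported sequences orthogonal to $U$.
\end{proof}

Let $J\ge1$ be the largest index in the supports of these sequences. It depends only on $\eps$ and $K$. We put
\[
\eta_0:=\La^{-\alpha/J},\qquad\beta:=\frac{\alpha}{2J},
\]
and we fix $N\ge\max\{J,\,1+2(K+5)/\beta\}$. Let $V^+:=\{c\in V_N:c_{0,0}>0\}$. For $r=1,2$ define
\[
v^{i,r}:=\sum_{j\in S,\ j\le J}f_j^{i,r}\,\eta_0^{J-j}\,\frac{I_j(1)}{I_{j,0}(1)} .
\]
These vectors belong to $V_N$ by Proposition~\ref{law}(a). They are bounded uniformly in $\La$, and their coordinate $(0,0)$ is zero. With the notation $\zeta=\zeta(\om,l):=\eta(\om,l)/\eta_0$, formula \eqref{Phi} gives
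\begin{equation}\label{perturb}
\Phi_{v^{i,r}}(\om,l)=\La^{-\alpha}\om\sum_{k\ge0}P_k^{f^{i,r}}(\zeta)\,z_l^{-3k}.
\end{equation}

Let $A\subset[\La,2\La]$ satisfy $|A|\ge\La^{-1+\eps}$, and let $A^*$ be a maximal $\delta$-separated subset of $A$. Then $2\delta\,\#A^*\ge\La^{-1+\eps}$. The $i$-th \emph{layer} is
\[
\cQ_i:=\{(\om,l):\ \om\in A^*,\ l\ge1,\ |\zeta(\om,l)-\zeta_i|\le\La^{-\alpha}\}.
\]
From now on $\La$ is large, and no constant depends on $\La$ or $A$. By \eqref{zeros}, each $\om\in A^*$ occurs in $\cQ_i$ with $\asymp\La^{1-\alpha}\eta_0^{3/2}$ values of $l$. Since $\eta_0\ge\La^{-\alpha}$,
\begin{equation}\label{size}
\#\cQ_i\gg\La^{1-3\alpha}\,\#A^*.
\end{equation}
On every layer we also have
\begin{equation}\label{onlayer}
l\asymp\La\eta_0^{3/2},\qquad z_l^{-3}\ll\La^{-2+3\alpha},\qquad\eta(\om,l)\le\om^{-\beta}.
\end{equation}

\subsection{A single layer}
\begin{lem}\label{onelayer}
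Let $\xi=(\xi_1,\xi_2)$ be uniform in $[0,1]^2$, and put $c(\xi):=c+\xi_1v^{i,1}+\xi_2v^{i,2}$. The probability that
\[
\|\Phi_{c(\xi)}(\om,l)\|>\delta\qquad\text{for all }(\om,l)\in\cQ_i
\]
is $O(\La^{-2\alpha})$, uniformly for $c$ in a compact subset of $V^+$.
\end{lem}
\begin{proof}
Call $(\om,l,m)$ a \emph{hit} if $(\om,l)\in\cQ_i$, $m\in\Z$ and $|\Phi_{c(\xi)}(\om,l)-m|\le\delta$. By \eqref{monotone}, this forces $1\le m\ll\La$. Let $Z$ be the number of hits, and put $Z_0:=2\delta\,\#\cQ_i$. By \eqref{size},
\begin{equation}\label{Z0}
Z_0\gg\La^{1-3\alpha}\,\delta\,\#A^*\gg\La^{7\alpha}.
\end{equation}

\emph{First moment.} The function $\Phi_{c(\xi)}(\om,l)$ is affine in $\xi$. By \eqref{perturb} and Lemma~\ref{poly}(a), the coefficient of $\xi_1$ is $\asymp\La^{1-\alpha}$. Hence a given triple is a hit with probability $O(\delta\La^{\alpha-1})$, and
\begin{equation}\label{first}
\E Z=Z_0\big(1+O(\La^{\alpha-1})\big).
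\end{equation}

\emph{Two facts on pairs.} Let $(\om,l)$ and $(\om',l')$ belong to $\cQ_i$, with corresponding values $\zeta$ and $\zeta'$. Consider the affine map
\begin{equation}\label{pairmap}
\xi\mapsto\big(\Phi_{c(\xi)}(\om,l),\ \Phi_{c(\xi)}(\om',l')\big).
\end{equation}
Write $p_r:=P_0^{f^{i,r}}$. By \eqref{perturb} and \eqref{onlayer}, the determinant of this map is
\[
\La^{-2\alpha}\om\om'\big(p_1(\zeta)p_2(\zeta')-p_1(\zeta')p_2(\zeta)+O(\La^{-2+3\alpha})\big).
\]
We have $p_1(\zeta_i)=1$ and $(p_2/p_1)'(\zeta_i)=1$. Therefore, with $\Theta_0:=\La^{-2+4\alpha}$,
\begin{equation}\label{det}
|\det|\asymp\La^{2-2\alpha}|\zeta-\zeta'|\qquad\text{if }|\zeta-\zeta'|>\Theta_0.
\end{equation}

Next, put $\nu:=4l-1$ and $\nu':=4l'-1$. By \eqref{zeros}, \eqref{Phi} and \eqref{onlayer}, every hit satisfies
\[
\frac m\om=\sum_jc(\xi)_{j,0}\,\eta^j+O(\Theta_0),\qquad\frac\nu\om=\frac8{3\pi}\eta^{3/2}+O(\Theta_0).
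\]
The main terms are uniformly Lipschitz functions of $\zeta$. Suppose that $(\om,l,m)$ and $(\om',l',m')$ are hits for the same $\xi$, and that $\Theta\ge\max\{|\zeta-\zeta'|,\Theta_0\}$. Then both integer vectors $(m,m')$ and $(\nu,\nu')$ lie in the parallelogram
\begin{equation}\label{para}
\Pi_\Theta(\om,\om'):=\Big\{(u,u'):\ |u|\le C\La,\ \Big|\frac u\om-\frac{u'}{\om'}\Big|\le C\Theta\Big\},
\end{equation}
where $C$ is a constant. Its area is $O(\La^2\Theta)$.

We now estimate $\E Z^2$ by dividing the ordered pairs of hits into three classes.

\smallskip
1. \emph{Pairs with $|\zeta-\zeta'|>\La^{-1/2}$.} Fix $(\om,l)$ and $(\om',l')$. The image of $\xi$ under \eqref{pairmap} is uniform in a parallelogram of perimeter $O(\La^{1-\alpha})$. By \eqref{det} its area is $\gg\La^{3/2-2\alpha}$. Only $O(\La^{1-\alpha})$ unit squares of the integer grid meet its boundary. So both coordinates are within $\delta$ of an integer with probability $4\delta^2(1+O(\La^{\alpha-1/2}))$. This class contributes at most
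\[
Z_0^2\big(1+O(\La^{\alpha-1/2})\big).
\]

\smallskip
2. \emph{Pairs with $\Theta_0<|\zeta-\zeta'|\le\La^{-1/2}$ and $m\nu'\ne m'\nu$.} Fix $\om$, $\om'$ and a dyadic range $\Theta/2<|\zeta-\zeta'|\le\Theta$. If such a pair can occur, then $\Pi_\Theta(\om,\om')$ contains $0$ and two linearly independent integer vectors. Pick's formula, applied to the convex hull of its integer points, shows that it contains $O(\La^2\Theta)$ integer points. This leaves $O(\La^4\Theta^2)$ possibilities for $(l,m,l',m')$. By \eqref{det}, each occurs with probability $O(\delta^2\La^{2\alpha-2}\Theta^{-1})$. Summing over dyadic $\Theta\ll\La^{-1/2}$ and over $\om,\om'$, and using \eqref{Z0}, we obtain a contribution
\[
\ll(\delta\,\#A^*)^2\La^{3/2+2\alpha}\ll Z_0^2\,\La^{8\alpha-1/2}.
\]

\smallskip
3. \emph{The remaining pairs.} Here $m\nu'=m'\nu$ or $|\zeta-\zeta'|\le\Theta_0$. In the second case we use \eqref{para} with $\Theta=\Theta_0$. In both cases,
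\begin{equation}\label{smalldet}
|m\nu'-m'\nu|\ll\La^{4\alpha}.
\end{equation}
Fix $\xi$ and the first hit $(\om,l,m)$, and let $d:=\gcd(m,\nu)$. The integer $m\nu'-m'\nu$ is a multiple of $d$, so \eqref{smalldet} leaves $O(1+\La^{4\alpha}/d)$ values for it. Each value determines $\nu'$ modulo $\nu/d$, and $\nu'$ then determines $m'$. As $\nu'\asymp\nu$ by \eqref{onlayer}, there are $O(d+\La^{4\alpha})$ choices of $(l',m')$. For each of them there are $O(1)$ choices of $\om'$, by \eqref{monotone} and because $A^*$ is $\delta$-separated.

By the divisor bound,
\[
\sum_{1\le m\le C\La}\gcd(m,\nu)\le\sum_{e\mid\nu}e\cdot\frac{C\La}e\ll\La^{1+\alpha}.
\]
So this class contributes
\[
\ll\sum_{(\om,l)\in\cQ_i}\ \sum_{1\le m\le C\La}\delta\La^{\alpha-1}\big(\gcd(m,\nu)+\La^{4\alpha}\big)\ll Z_0\La^{5\alpha}\ll Z_0^2\La^{-2\alpha}.
\]

Since $\alpha\le1/20$, the three estimates give $\E Z^2\le Z_0^2(1+O(\La^{-2\alpha}))$. By \eqref{first}, the variance of $Z$ is $O(Z_0^2\La^{-2\alpha})$. Chebyshev's inequality shows that $Z=0$ has probability $O(\La^{-2\alpha})$.
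\end{proof}

\subsection{All the layers together}
\begin{proof}[Proof of Theorem \ref{hitting}]
Let $\mathcal B(A)$ be the set of $c\in V^+$ such that $\|\Phi_c\|>2\delta$ at every point of $\cQ_1\cup\dots\cup\cQ_M$. We claim that, for every compact set $B\subset V^+$,
\begin{equation}\label{bad}
|B\cap\mathcal B(A)|\ll\La^{-2\alpha M},
\end{equation}
the measure being that of $V_N$.

Let $\xi_{i,r}$ ($1\le i\le M$, $r=1,2$) be independent and uniform in $[0,1]$. For $c\in V^+$ put
\[
c^{(0)}:=c,\qquad c^{(i)}:=c^{(i-1)}+\xi_{i,1}v^{i,1}+\xi_{i,2}v^{i,2}.
\]
If $c$ stays in a compact subset of $V^+$, so do all the $c^{(i)}$, uniformly in $\La$. Let $F_i$ be the event that $\|\Phi_{c^{(i)}}\|>\delta$ everywhere on $\cQ_i$. It depends only on the first $i$ pairs of variables. By Lemma~\ref{onelayer}, its probability given the first $i-1$ pairs is $O(\La^{-2\alpha})$. Hence $F_1\cap\dots\cap F_M$ has probability $O(\La^{-2\alpha M})$.

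On the other hand, Lemma~\ref{poly}(b), \eqref{perturb} and \eqref{onlayer} show that on $\cQ_i$
\[
|\Phi_{c^{(M)}}-\Phi_{c^{(i)}}|\ll\La\big(\La^{-\alpha M}+z_l^{-3M}\big)\ll\La^{-K-2}.
\]
For large $\La$ this difference is less than $\delta$. Thus $c^{(M)}\in\mathcal B(A)$ implies that all the $F_i$ occur, and so it has probability $O(\La^{-2\alpha M})$.

The vector $c^{(M)}-c$ does not depend on $c$, is uniformly bounded, and has coordinate $(0,0)$ equal to zero. So there is a compact set $B'\subset V^+$, independent of $\La$, containing all the translates $B-(c^{(M)}-c)$. For each value of the $\xi_{i,r}$, translation invariance gives
\[
|B\cap\mathcal B(A)|\le|\{c\in B':\ c^{(M)}\in\mathcal B(A)\}|.
\]
Taking expectations and using Fubini's theorem, we obtain \eqref{bad}.

Since $2\alpha M\ge K+1$, the sum of \eqref{bad} over all $A\in\mathcal A_\La$ and all large $\La$ is finite. By the Borel--Cantelli lemma, almost every $c\in V^+$ lies outside $\mathcal B(A)$ for all large $\La$ and all $A\in\mathcal A_\La$. By Proposition~\ref{law}(b), this is true of $c=I(h)$ for almost every oval $h$.

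For such an oval, large $\La$ and $A\in\mathcal A_\La$, we thus find $\om\in A$ and $l$ with
\[
\|\Phi_{I(h)}(\om,l)\|\le2\La^{-K-1}\qquad\text{and}\qquad\eta(\om,l)\le\om^{-\beta}.
\]
Proposition~\ref{quasi}(c), with $K+1$ in place of $K$, gives $\dist(\om,\Sigma)\ll\La^{-K-1}$. This distance is at most $\La^{-K}$ when $\La$ is large.
\end{proof}

\begin{rk}
The approximate eigenfunctions of section~\ref{gallery} are supported in collars whose width tends to $0$. Hence Theorem~\ref{main}(a), Theorem~\ref{hitting} and Corollary~\ref{gaps} remain true, for the same ovals, when $\Omega$ is replaced by $\Omega\setminus F$ with Dirichlet conditions, where $F\subset\Omega$ is any compact set.
\end{rk}

\section{The membrane with four or more observations}\label{more}
If $p=1$ and $n\ge4$, then $\sigma^*\le1/2$. In this range a much weaker bound on the gaps is sufficient, and no oval has to be excluded.

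\begin{thm}\label{every}
Let $p=1$, $q\ge0$ and $n\ge4$. For every oval, a strategic $n$-tuple with loss $\sigma$ exists if and only if $\sigma\ge1/(n-2)$.
\end{thm}

The next lemma adapts the argument of R.~P.~Bambah and S.~Chowla \cite{BC} on sums of two squares. Gaps in the spectrum of a convex domain were already estimated by Lazutkin \cite{La79}, and we claim no novelty for this bound.

\begin{lem}\label{half}
For every oval and every $\eps\in(0,1/4)$, $\dist(\om,\Sigma)\ll\om^{-1/2+2\eps}$ as $\om\to\infty$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{half}]
We use Proposition~\ref{quasi}(c) with $\beta=\eps/2$ and $K=1$. Put $X:=(l-1/4)/\om$ and suppose that $\om^{-\eps}\le X\le3\om^{-\eps}$. Then $\eta\le\om^{-\beta}$ for large $\om$, and \eqref{zeros} gives
\[
\Phi_c(\om,l)=\om G(X)+O(\om^{-1+2\eps}),\qquad G(X):=\sum_{j\le N}I_{j,0}(h)\Big(\frac{3\pi X}2\Big)^{2j/3}.
\]
Since $I_{1,0}<0$, the function $G''$ is positive and $\asymp\om^{4\eps/3}$ in this range. So $G'$ takes an integer value $b$ at some point $X_*\in[\om^{-\eps},2\om^{-\eps}]$.

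Let $l$ run through the integers for which $X_*\le X\le X_*+\om^{-1/2}$. The numbers $\om G(X)-bl$ increase by steps $O(\om^{-1/2+4\eps/3})$. Their total increase is $\gg\om^{4\eps/3}$, hence larger than $1$. So one of them is within $O(\om^{-1/2+4\eps/3})$ of an integer, and for this $l$ we have $\|\Phi_c(\om,l)\|\ll\om^{-1/2+2\eps}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{every}]
Existence for $\sigma\ge1/(n-2)$ follows from Theorem~\ref{main}(c). Now let $0<\sigma<1/(n-2)$ and $\tau\in\R^{n-1}$. By Lemma~\ref{bohr}, there are arbitrarily large $\om$ with $\max_j\|\mu(\om)\tau_j\|\ll\om^{-\sigma}$. Since $\sigma<1/2$, Lemma~\ref{half} gives some $\om_k=\om+O(\om^{-\sigma})$. As $|\mu'|\le1$, we get $\max_j\|\mu_k\tau_j\|\ll\om_k^{-\sigma}$ for infinitely many $k$. Thus \eqref{dioph} fails for every exponent smaller than $\sigma$. Letting $\sigma$ tend to $1/(n-2)$ completes the proof.
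\end{proof}

\end{document}
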